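# A Safeguarded Accelerated Fixed Point Algorithm with Applications to Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Janngam and Suantai proved weak convergence of a three-step inertial iteration with summable inertial parameters, for nonexpansive operators on a Hilbert space that have a common fixed point and satisfy the NST\*-condition. We show that summability is needed only along a sequence of restarts. Between restarts the inertia may increase to 1, subject to a scale-free test on the iterates. For the forward-backward operator of a solvable convex problem, with constant parameters and step size at most $1/L$, the test never fails and the largest permitted inertia gives the objective rate $o(1/n^2)$. In $\ell^2$, no parameters fixed in advance give both this rate and convergence for all nonexpansive operators with a fixed point. Our inertia behaves like $1-b/n$ with any $b>5$, and the number 5 is sharp: for inertia between $1-5/n$ and $1$, no test that sees only the computed operator values and accepts all solvable convex problems can prevent divergence in $\ell^2$.

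**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** common fixed point; Hilbert space; weak convergence; forward-backward algorithm; inertial method; restart

## 1. Introduction

In image restoration, an image $x$ is to be recovered from a blurred and noisy observation $b\approx Ax$. A standard model is the LASSO [1],

$$\min_x\ \|Ax-b\|_2^2+\lambda\|x\|_1. \tag{1.1}$$

It is an instance of the problem

$$\min_{x\in H}\ F(x):=f(x)+g(x), \tag{1.2}$$

where $H$ is a real Hilbert space, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. The solutions of (1.2) are the fixed points of the forward-backward operator

$$T=\operatorname{prox}_{cg}(I-c\nabla f), \tag{1.3}$$

which is nonexpansive for $0<c\le 2/L$. Many operators of interest do not come from an objective function, as may happen when the proximity operator is replaced by a denoiser [2]. One therefore wants a method that converges for general nonexpansive operators and is fast whenever the operator has the form (1.3). We recall the main methods for each purpose.

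*FISTA* [3], which builds on the work of Nesterov [4], has the form

$$x_{n+1}=T\big(x_n+\theta_n(x_n-x_{n-1})\big), \tag{1.4}$$

where $T$ is given by (1.3), $c\le 1/L$ and $\theta_n\to1$. Its objective error is $O(1/n^2)$. For $\theta_n=(n-1)/(n+a)$ with $a>2$, Chambolle and Dossal [5] proved weak convergence, and Attouch and Peypouquet [6] obtained the rate $o(1/n^2)$. Convergence of the iterates in the critical case was settled in [7, 8]. These results rely on the objective function, and (1.4) can diverge for a general nonexpansive $T$.

*The inertial Krasnoselskii–Mann iteration* is

$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\gamma_n)\omega_n+\gamma_nT_n\omega_n. \tag{1.5}$$

Alvarez and Attouch [9] and Maingé [10] proved convergence theorems under the conditions $\sup_n\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. Nonsummable parameters fixed in advance are treated in [11, 12] for families of operators. Attouch and Cabot [13] allow $\theta_n\to1$ for resolvents with vanishing relaxation, and Boţ and Nguyen [14] obtain the residual rate $o(1/n)$ for one operator by adding a correction term. Other online safeguards appear in [15, 16]. We know of no $O(1/n^2)$ objective bound for these methods when they are applied to (1.3).

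*The iteration of Janngam and Suantai* [17] is

$$\begin{cases}\omega_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)\omega_n+\gamma_nT_n\omega_n,\\ y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\ x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n.\end{cases} \tag{1.6}$$

Their main theorem gives weak convergence to a common fixed point under the NST\*-condition when $\sum\theta_n<\infty$. It gives no rate, and their best numerical results use inertia close to 1 up to the stopping time.

In this paper we extend their theorem so that a single rule for $\theta_n$ serves both purposes. The rule uses no function values, no additional operator evaluations and no bound on the distance to a solution. Section 3 proves weak convergence for the whole operator class of [17]. Section 4 proves the rate $o(1/n^2)$ for (1.2), when the step sizes are at most $1/L$ and the parameters satisfy a regularity condition. Section 5 shows that prescribed parameters and the usual caps on the inertia cannot give these guarantees together, and that our damping threshold is sharp.

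Several ideas come from earlier work. Adaptive restart was studied by O'Donoghue and Candès [18]. Running an accelerated method until its iterates contradict convexity is an idea of Carmon, Duchi, Hinder and Sidford [19]. Li and Lin [20] restart when a weighted sum of squared steps exceeds a fixed number. The largest observed displacement serves as a substitute for the unknown distance to a solution in [21]. The main new ingredients here are the test (3.1), the proof that it both ensures convergence for nonexpansive families and is passed by convex problems, and the sharp threshold.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $[t]_+=\max\{t,0\}$. An operator $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and *firmly nonexpansive* if $2T-I$ is nonexpansive. For a family $\{T_n\}$ we write $\Gamma=\bigcap_n\operatorname{Fix}(T_n)$.

**Definition 2.1** ([22]). The family $\{T_n\}$ satisfies the *NST\*-condition* if $\Gamma$ contains all weak cluster points of every bounded sequence $\{u_n\}$ with $\|u_n-T_nu_n\|\to0$ and $\|u_{n+1}-u_n\|\to0$.

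We often use the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R. \tag{2.1}$$

The next four lemmas are standard; see [23], and [3, Lemma 2.3] for (2.2).

**Lemma 2.2.** *If nonnegative sequences satisfy $s_{n+1}+c_n\le s_n+b_n$ and $\sum b_n<\infty$, then $\{s_n\}$ converges and $\sum c_n\le s_1+\sum b_n$.*

**Lemma 2.3** (Opial). *Let $\Gamma\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for each $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.4** (Minty). *Every monotone subset of $H\times H$ is contained in the graph of a maximally monotone operator $A$. The resolvent $(I+A)^{-1}$ is firmly nonexpansive and defined on all of $H$.*

**Lemma 2.5.** *Let $f,g$ be as in (1.2), $0<c\le2/L$, $R=I-c\nabla f$ and $T=\operatorname{prox}_{cg}R$. Then $R$ and $T$ are nonexpansive, $\operatorname{Fix}(T)=\operatorname{Argmin}F$, and $Ru-RTu\in c\,\partial F(Tu)$ for all $u$. If $c\le1/L$, then*

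$$2c\big(F(Tu)-F(x)\big)\le\|u-x\|^2-\|Tu-x\|^2\qquad(u\in H,\ x\in\operatorname{dom}F). \tag{2.2}$$

**Lemma 2.6.** *In (1.6), let $T_n$ be nonexpansive, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $r_n=\|\omega_n-T_n\omega_n\|$. Then*

$$\|y_n-T_ny_n\|\le\|z_n-T_nz_n\|\le r_n,\qquad\|x_{n+1}-\omega_n\|\le3r_n, \tag{2.3}$$

*and for $p\in\operatorname{Fix}(T_n)$,*

$$\|x_{n+1}-p\|^2\le\|\omega_n-p\|^2-\gamma_n(1-\gamma_n)r_n^2. \tag{2.4}$$

*Proof.* We have
$$\|z_n-T_nz_n\|\le\|z_n-T_n\omega_n\|+\|\omega_n-z_n\|=r_n,$$
and the bound for $y_n$ follows in the same way. Each of $\|x_{n+1}-T_nz_n\|$, $\|T_nz_n-z_n\|$ and $\|z_n-\omega_n\|$ is at most $r_n$, which proves (2.3). Finally, $\|x_{n+1}-p\|\le\|z_n-p\|$, so (2.4) follows from (2.1). ∎

## 3. Main Result

In this section we give the rule for the inertia and prove its convergence for countable families of nonexpansive operators.

**Theorem 3.1.** *Let $\{T_n\}$ be nonexpansive operators on $H$ that satisfy the NST\*-condition, with $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1, with any permitted choices in Step 2. For $p\in\Gamma$ put $K=\max\{\|x_0-p\|,\|x_1-p\|\}$. Then:*

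(i) $\displaystyle\|x_{n+1}-p\|\le K\prod_{j:\,m_j\le n}(1+2\mu_j)\frac{a_j+4}{a_j-4}$ *for all $n\ge1$.*

(ii) $\sum_n\|\omega_n-T_n\omega_n\|^2\le CK^2$, *where $C$ depends only on $\rho$, $\{\mu_j\}$ and $\{a_j\}$.*

(iii) *$\{x_n\}$ converges weakly to a point of $\Gamma$.*

---

**Algorithm 1**

**1. Initialization.** Take $x_0,x_1\in H$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\rho:=\inf_n\gamma_n(1-\gamma_n)>0$. Take $\mu_j\ge0$ and $a_j>4$ with $\sum_j(\mu_j+1/a_j)<\infty$. Set $n=1$ and $j=0$.

**2. Inertial Step.** Do one of the following.

- *Restart.* Set $j:=j+1$, $m_j:=n$ and $\theta_n:=\mu_j$. This is always permitted.
- *Continue.* This is permitted if $n>1$ and
$$\sum_{i=m_j+1}^{n-1}(i-m_j)\|x_{i+1}-x_i\|^2\le2\max_{m_j<i\le n}\|x_i-\omega_{m_j}\|^2. \tag{3.1}$$
Choose any $\theta_n$ with
$$0\le\theta_n\le\frac{n-m_j-1}{n-m_j+a_j}. \tag{3.2}$$

**3. Iterative Step.** Compute $x_{n+1}$ by (1.6), set $n:=n+1$ and return to Step 2.

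---

The *greedy version* of Algorithm 1 continues whenever this is permitted and takes the largest value in (3.2). The test requires one additional stored vector and two running scalars.

*Proof of Theorem 3.1.* Call the iterations from one restart up to, but not including, the next restart a *run*. The last run may be infinite. Fix a run, write $m=m_j$ and $a=a_j$, and put

$$\begin{gathered}u_0=\omega_m,\qquad u_k=x_{m+k}\ \ (k\ge1),\qquad t_k=1+\frac ka,\\ E_k=\sum_{i=1}^{k-1}i\|u_{i+1}-u_i\|^2,\qquad D_k=\max_{0\le i\le k}\|u_i-u_0\|.\end{gathered} \tag{3.3}$$

Let $k\ge1$ and suppose that iteration $m+k$ belongs to the run. Since $\theta_{m+1}=0$, we have

$$\omega_{m+k}=u_k+\theta_{m+k}(u_k-u_{k-1}),\qquad0\le\theta_{m+k}\le\frac{t_{k-1}-1}{t_k}<1,\qquad E_k\le2D_k^2.$$

Set $h_k=\|u_k-p\|^2$ and $\Delta_k=[h_{k+1}-h_k+\rho r_{m+k}^2]_+$. By (2.4), $\Delta_0=0$. For $k\ge1$, (2.1) and (2.4) give

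$$h_{k+1}-h_k+\rho r_{m+k}^2\le\theta_{m+k}\big(h_k-h_{k-1}+2\|u_k-u_{k-1}\|^2\big).$$

As in [9, 13], we take positive parts and multiply by $t_k$:

$$t_k\Delta_k\le(t_{k-1}-1)\Delta_{k-1}+\frac{2(k-1)}a\|u_k-u_{k-1}\|^2.$$

Summing and using the test, we obtain

$$\sum_{i=0}^k\Delta_i\le\frac2aE_k\le\frac4aD_k^2. \tag{3.4}$$

In particular, $h_{k+1}\le h_0+4D_k^2/a$. This also holds for $k=0$.

Put $q=(a+4)/(a-4)$. If $h_i\le q^2h_0$ for all $i\le k$, then $D_k^2\le(1+q)^2h_0$, and hence

$$h_{k+1}\le\Big(1+\frac4a(1+q)^2\Big)h_0=q^2h_0,$$

because $(q-1)/(q+1)=4/a$. By induction, every iterate produced by the run lies within $q\|\omega_m-p\|$ of $p$. Moreover,

$$\|\omega_m-p\|\le(1+2\mu_j)\max\{\|x_m-p\|,\|x_{m-1}-p\|\}.$$

Induction over the runs proves (i). It also shows that all $x_n$ and all $\omega_{m_j}$ lie within

$$M:=K\prod_{j=1}^\infty(1+2\mu_j)\frac{a_j+4}{a_j-4}<\infty$$

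of $p$.

Consequently $D_k\le2M$ in every run. At a restart, $\|\omega_{m_j}-x_{m_j}\|\le2\mu_jM$, so
$$\|\omega_{m_j}-p\|^2\le\|x_{m_j}-p\|^2+4\mu_jM^2.$$
Together with (2.4) and (3.4), this yields numbers $b_n\ge0$ such that

$$\|x_{n+1}-p\|^2+\rho r_n^2\le\|x_n-p\|^2+b_n,\qquad\sum_nb_n\le M^2\sum_j\Big(4\mu_j+\frac{16}{a_j}\Big).$$

By Lemma 2.2, (ii) holds and $\lim\|x_n-p\|$ exists.

Next we show that $\omega_n-x_n\to0$. If $n=m_j+k$ belongs to the $j$th run and $k\ge1$, then

$$\|\omega_n-x_n\|^2\le\frac{(k-1)^2}{(k+a_j)^2}\|u_k-u_{k-1}\|^2\le\frac{E_k}{k+a_j}\le\frac{8M^2}{k+a_j}.$$

Since $a_j\to\infty$, only finitely many pairs $(j,k)$ have $k+a_j$ below a given bound. At restarts we have the bound $2\mu_jM$, and $\mu_j\to0$. Thus $\omega_n-x_n\to0$. By (2.3), nonexpansiveness and (ii),

$$\|x_{n+1}-x_n\|\le3r_n+\|\omega_n-x_n\|\to0,\qquad\|x_n-T_nx_n\|\le r_n+2\|\omega_n-x_n\|\to0.$$

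The NST\*-condition and Lemma 2.3 now give (iii). ∎

**Remark 3.2.** If we restart at every iteration, then $\theta_n=\mu_n$ is an arbitrary nonnegative summable sequence. This recovers the convergence theorem [17, Theorem 3.1], without its assumption $\sup_n\alpha_n<1$. The iterates then do not depend on the $a_j$, so the factors $(a_j+4)/(a_j-4)$ in (i) can be dropped.

## 4. Application on Convex Minimization Problems

Let $f,g$ be as in (1.2). Assume that $\operatorname{Argmin}F\neq\emptyset$, and put $F^*=\min F$. We apply Algorithm 1 to

$$T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f),$$

and we define the *effective step size*

$$\tau_n=c_n(1+\gamma_n+\alpha_n\beta_n).$$

We first show that the three operator evaluations in (1.6) together satisfy the same inequality as one proximal step of size $\tau_n$.

**Lemma 4.1.** *If $0<c_n\le1/L$, $\alpha_n,\beta_n\in[0,1]$ and $\gamma_n\in(0,1]$, then*

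$$2\tau_n\big(F(x_{n+1})-F(x)\big)\le\|\omega_n-x\|^2-\|x_{n+1}-x\|^2\qquad(x\in\operatorname{dom}F). \tag{4.1}$$

*Proof.* We omit the index $n$. Put $\Phi=2c(F-F(x))$ and

$$r=\|\omega-T\omega\|,\quad s=\|z-Tz\|,\quad e=\|T\omega-Tz\|,\quad q=\|Ty-Tz\|.$$

Let $\delta=\Phi(Ty)-\Phi(Tz)$ and $\Psi=\Phi(Tz)+\alpha\delta$. By convexity, $\Phi(x_{n+1})\le\Psi$. From (2.1) and (2.2),

$$\begin{aligned}\|z-x\|^2&\le\|\omega-x\|^2-\gamma\big[\Phi(T\omega)+(1-\gamma)r^2\big],\\ \|y-x\|^2&\le\|z-x\|^2-\beta\big[\Phi(Tz)+(1-\beta)s^2\big],\\ \|x_{n+1}-x\|^2&\le(1-\alpha)\|z-x\|^2+\alpha\|y-x\|^2-\Psi.\end{aligned}$$

Inequality (2.2) at $z$, with comparison point $T\omega$, gives $\Phi(Tz)\le\Phi(T\omega)+(1-\gamma)^2r^2-e^2$. Also $s\le(1-\gamma)r+e$, so $s^2\le(1-\gamma)r^2+e^2/\gamma$. Hence

$$\Phi(T\omega)+(1-\gamma)r^2\ge\Phi(Tz)+\gamma(1-\gamma)r^2+e^2\ge\Phi(Tz)+\gamma s^2.$$

Combining these estimates and substituting $\Phi(Tz)=\Psi-\alpha\delta$, we get

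$$\|\omega-x\|^2-\|x_{n+1}-x\|^2\ge(1+\gamma+\alpha\beta)\Psi+Z,$$

where

$$Z=\gamma^2s^2-\alpha\gamma\delta+\alpha\beta(1-\beta)s^2-\alpha^2\beta\delta.$$

It remains to show that $Z\ge0$. We have

$$q\le\beta s,\qquad\delta\le(1-\beta)^2s^2-q^2,\qquad\delta\le2sq.$$

The first bound is nonexpansiveness. The second is (2.2) at $y$ with comparison point $Tz$. The third holds because, by Lemma 2.5 and (2.3), $c\,\partial F(Ty)$ contains a vector of norm at most $\|y-Ty\|\le s$.

The third bound gives $\gamma^2s^2-\alpha\gamma\delta\ge-\alpha^2q^2$. The first two give

$$q^2+\beta\delta\le(1-\beta)q^2+\beta(1-\beta)^2s^2\le\beta(1-\beta)s^2.$$

Therefore $Z\ge\alpha(1-\alpha)\beta(1-\beta)s^2\ge0$. ∎

**Theorem 4.2.** *Let $\inf_nc_n>0$ and $c_n\le2/L$, and let $\{x_n\}$ be generated by the greedy version of Algorithm 1. Then:*

(i) *$\{x_n\}$ converges weakly to a minimizer of $F$.*

(ii) *If $c_n\le1/L$ for all $n$ and $\{\tau_n\}$ is nonincreasing, there is no restart after $n=1$. Thus $\theta_n=(n-2)/(n-1+a_1)$ for $n\ge2$, and for every minimizer $x^*$,*

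$$F(x_{n+1})-F^*\le\frac{a_1^2\,\|\omega_1-x^*\|^2}{2\tau_n(n-1+a_1)^2}\qquad(n\ge1). \tag{4.2}$$

(iii) *If $c_n\le1/L$ for all large $n$ and $\limsup_nn(\tau_n-\tau_{n-1})/\tau_n<1/3$, there are only finitely many restarts, and*

$$F(x_n)-F^*=o(1/n^2),\qquad\|x_{n+1}-x_n\|=o(1/n).$$

*Proof.* Let $\{u_n\}$ be bounded with $u_n-T_nu_n\to0$. By Lemma 2.5, $\partial F(T_nu_n)$ contains a vector of norm at most $\|u_n-T_nu_n\|/c_n\to0$. Hence $F(T_nu_n)\to F^*$, and weak lower semicontinuity shows that every weak cluster point of $\{u_n\}$ is a minimizer. So the NST\*-condition holds, and (i) follows from Theorem 3.1.

For the other parts, fix a run and use the notation (3.3). Put $\sigma_k=\tau_{m+k}$ and $d_k=u_{k+1}-u_k$, and let

$$v_k=u_{k-1}+t_{k-1}d_{k-1},\qquad U_k=t_1+\dots+t_k=k+\frac{k(k+1)}{2a}.$$

For $x\in\operatorname{dom}F$ and $k\ge1$, set $\varphi_k=2(F(u_k)-F(x))$. We use two energies of the kind introduced in [3, 5, 6]:

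$$V_k=\sigma_{k-1}t_{k-1}^2\varphi_k+\|v_k-x\|^2,\qquad W_k=U_{k-1}\big(\|d_{k-1}\|^2+\sigma_{k-1}\varphi_k\big).$$

Here $W_1=0$. If $c_m\le1/L$, then (4.1) gives $V_1\le\|u_0-x\|^2$.

Let $0\le\varepsilon<1/3$. Suppose that iteration $m+k$, with $k\ge1$, belongs to the run, that $\varphi_k\ge0$, and that

$$c_{m+k}\le1/L,\qquad k(\sigma_k-\sigma_{k-1})\le\varepsilon\sigma_k. \tag{4.3}$$

Apply (4.1) with comparison point $(1-1/t_k)u_k+x/t_k$. Since $t_k\omega_{m+k}-(t_k-1)u_k=v_k$, convexity gives

$$V_{k+1}\le\sigma_kt_k(t_k-1)\varphi_k+\|v_k-x\|^2.$$

We have $\sigma_{k-1}\ge(1-\varepsilon/k)\sigma_k$ and $t_k^2-2t_k/a\le t_{k-1}^2\le kt_k$. Therefore

$$V_{k+1}+\Big(1-\frac2a-\varepsilon\Big)\sigma_kt_k\varphi_k\le V_k, \tag{4.4}$$

and the coefficient in parentheses is positive.

With comparison point $u_k$, (4.1) reads

$$\|d_k\|^2+\sigma_k\varphi_{k+1}\le\theta_{m+k}^2\|d_{k-1}\|^2+\sigma_k\varphi_k.$$

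We multiply this by $U_k$. Since $(k-1)(k+1+2a)\le(k+a)^2$, we have $\theta_{m+k}^2U_k\le U_{k-1}-(k-1)$. Since $U_{k-1}\le kt_k$, we also have $U_k\sigma_k-U_{k-1}\sigma_{k-1}\le(1+\varepsilon)\sigma_kt_k$. Hence

$$W_{k+1}+(k-1)\|d_{k-1}\|^2\le W_k+(1+\varepsilon)\sigma_kt_k\varphi_k. \tag{4.5}$$

*Claim. If $c_m\le1/L$, (4.3) holds for all $k\ge1$, and $3\varepsilon\le1-4/a$, then the run never ends.*

Suppose the run has produced $u_1,\dots,u_N$. Choose $x$ among these points with the least value of $F$. Then $\varphi_1,\dots,\varphi_N\ge0$ and $V_1\le D_N^2$. Sum (4.4) and (4.5) over $1\le k<N$. As $V_N\ge0$ and $W_N\ge(N-1)\|d_{N-1}\|^2$, we find

$$E_N\le(1+\varepsilon)\sum_{k=1}^{N-1}\sigma_kt_k\varphi_k\le\frac{1+\varepsilon}{1-2/a-\varepsilon}\,D_N^2\le2D_N^2.$$

Thus (3.1) holds at iteration $m+N$, and the claim follows by induction.

Under the assumptions of (ii), the claim applies to the first run with $\varepsilon=0$. Taking $x=x^*$ in (4.4) gives $V_n\le\|\omega_1-x^*\|^2$, which implies (4.2).

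Under the assumptions of (iii), there are $\varepsilon\in[0,1/3)$ and $n_0$ such that (4.3) holds whenever $m+k\ge n_0$. Since $a_j\to\infty$, the claim rules out infinitely many restarts.

In the last run take $x=x^*$. Then (4.4) and (4.5) hold for all large $k$. The $\sigma_k$ are bounded above and away from zero, so Lemma 2.2 shows that $\sum k\varphi_k<\infty$, that $\sum k\|d_k\|^2<\infty$, and that $\{W_k\}$ converges. Since $U_k\sim k^2/(2a)$, it follows that $\sum W_k/k<\infty$. Hence $W_k\to0$, which gives both rates. ∎

**Remark 4.3.** Part (iii) covers the step sizes $c_n=n/(L(n+1))$ used in [17], when $\alpha_n,\beta_n,\gamma_n$ are constant. Per operator evaluation, (4.2) has the order of the FISTA bound, with a larger constant. The gain is that the same algorithm, with no information about the type of operator, also satisfies Theorem 3.1.

## 5. Sharpness of the Results

We first show that the parameters must depend on the iterates. The proof uses the classical polynomial method; see [24] for related spectral obstructions to acceleration. We write $x^{(i)}$ for the $i$th coordinate of $x\in\ell^2$.

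**Proposition 5.1.** *Fix the sequences $\theta_n,\alpha_n,\beta_n,\gamma_n$ in advance. Suppose that (1.6), with $T_n\equiv T$ and $x_0=x_1$, has bounded iterates for every linear nonexpansive $T$ on $\ell^2$ and every $x_1$. Let $f(x)=\frac12\sum_{i\ge1}2^{-i}(x^{(i)})^2$, $g=0$, $c_n=1$ and $x_0=x_1=(1/i)_{i\ge1}$. Then there is $\kappa>0$ such that*

$$F(x_{n+1})-F^*\ge\frac{\kappa}{n\log^2(n+1)}\qquad(n\ge1).$$

*Proof.* For linear $T$ we have $x_{n+1}=P_n(T)x_1$, where $P_n$ is a real polynomial independent of $T$, with $\deg P_n\le3n$ and $P_n(1)=1$. Take $T$ to be a bilateral shift. The uniform boundedness principle gives

$$M:=\sup_n\max_{|\zeta|=1}|P_n(\zeta)|<\infty.$$

Bernstein's inequality $\max_{|\zeta|\le1}|P'|\le(\deg P)\max_{|\zeta|=1}|P|$ then shows that $P_n(1-\lambda)\ge1/2$ for $0\le\lambda\le1/(6nM)$. For the stated problem, the coordinate $i=\lceil\log_2(6nM)\rceil$ alone contributes at least $1/(96nMi^2)$ to $F(x_{n+1})$. ∎

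The usual online caps on the inertia also exclude a bound of the form (4.2).

**Proposition 5.2.** *Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$. Suppose that a rule for $\theta_n\ge0$ always ensures $\theta_n\le\theta<1$, or always ensures $\|\omega_n-x_n\|\le B$, where $\theta$ or $B>0$ is independent of the problem. Then there is $\kappa>0$ such that, for every $N$, some problem (1.2) on $\mathbb R$ with $c_n=1$ and $x_0=x_1\ne x^*$ satisfies*
$$F(x_{N+1})-F^*\ge\kappa|x_1-x^*|^2/N.$$

*Proof.* Take $f=0$ and $g=\lambda|\cdot|$, with $\lambda=1$ in the first case and $\lambda=B$ in the second. Then $r_n\le\lambda$. By (2.3), $|x_{n+1}-x_n|\le C\lambda$, where $C=3/(1-\theta)$ or $C=4$, respectively. Starting from $x_1=2CN\lambda$, we get $F(x_{N+1})\ge\lambda x_1/2=x_1^2/(4CN)$. ∎

In Theorem 4.2(ii) the inertia is $1-(a_1+1)/n+O(n^{-2})$, and $a_1+1$ may be any number greater than 5. The next theorem shows that this restriction does not come from our particular test.

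**Theorem 5.3.** *Let $\alpha_n\equiv\alpha$, $\beta_n\equiv\beta$ and $\gamma_n\equiv\gamma$ lie in $[0,1]$. Let $\theta_n\in[0,1]$ be a given sequence with $\theta_n\ge1-5/n$ for all large $n$. Then there is a firmly nonexpansive operator $T$ on $\ell^2$ with a fixed point such that (1.6), with $T_n\equiv T$ and $x_0=x_1=0$, has the following properties:*

(i) *$\|x_n\|\to\infty$.*

(ii) *For every $N$ there is a continuous convex function $g_N$ with a minimizer such that $\operatorname{prox}_{g_N}$ and $T$ agree at $\omega_n,z_n,y_n$ for all $n\le N$.*

*Proof.* We use maxima of coordinate functions, as in the classical lower bounds of [25]. We construct the trajectory first and the operator afterwards.

*Step 1: the trajectory.* Let $J\ge3$ be an integer such that $\theta_n\ge1-5/n$ for $n\ge J^2$. A further lower bound on $J$ is imposed in Step 2. Let $\{e_j\}_{j\ge J}$ be an orthonormal basis of $\ell^2$, and divide the indices into blocks

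$$B_J=\{n:1\le n<(J+1)^2\},\qquad B_j=\{n:j^2\le n<(j+1)^2\}\quad(j>J).$$

Put $\tau=1+\gamma+\alpha\beta$ and

$$\psi(s)=\frac1{s^3\log s},\qquad\lambda_j=\Big(\frac{\psi((j+1)^2)}{2j+4}\Big)^{1/2}.$$

Run (1.6) from $x_0=x_1=0$, using the translation $u\mapsto u+\lambda_je_j$ in place of $T_n$ for $n\in B_j$. With $d_n=x_{n+1}-x_n$, this gives

$$d_n=\theta_nd_{n-1}+\tau\lambda_je_j\qquad(n\in B_j). \tag{5.1}$$

Every coordinate of $x_n$ is therefore nonnegative and nondecreasing in $n$. Define $p_j=x^{(j)}_{(j+1)^2}+\lambda_j$. For $n\in B_j$, $u\in\{\omega_n,z_n,y_n\}$ and $v=u+\lambda_je_j$, we have

$$v^{(i)}=x_{n+1}^{(i)}\ \ (i<j),\qquad v^{(j)}\le x_{n+1}^{(j)}+\lambda_j\le p_j,\qquad v^{(i)}=0\ \ (i>j). \tag{5.2}$$

*Step 2: estimates on the coordinates.* Let $j>J$, $n\in B_j$ and $s=n+1-j^2\le2j+1$. Since $\theta_n\le1$, (5.1) gives $x_{n+1}^{(j)}\le\tau\lambda_js(s+1)/2$. Hence

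$$\lambda_j\big(x_{n+1}^{(j)}+\lambda_j\big)\le\frac\tau2\lambda_j^2s(s+3)\le\frac\tau2\sum_{r=j^2}^n\psi(r). \tag{5.3}$$

In particular, $\sum\lambda_jp_j<\infty$ and $p_j=O(j^2\lambda_j)=O(j^{-3/2})$. Thus $p=\sum p_je_j$ belongs to $\ell^2$.

Now let $i\ge J$ and $m=(i+1)^2$. For $r\ge m$, the last $2i+1$ indices of $B_i$ give

$$d_r^{(i)}\ge\tau\lambda_i(2i+1)\prod_{s=i^2+1}^r\Big(1-\frac5s\Big)\ge\tau\lambda_i(2i+1)\Big(\frac{i^2-4}r\Big)^5.$$

For $n\ge m$ we have $x_{n+1}^{(i)}-p_i=\sum_{r=m}^nd_r^{(i)}-\lambda_i$, and so

$$\lambda_i\big(x_{n+1}^{(i)}-p_i\big)\ge\tau\eta_i\psi(m)\sum_{r=m}^n\Big(\frac mr\Big)^5, \tag{5.4}$$

where

$$\eta_i=\frac{(2i+1)\big((i^2-4)/m\big)^5-1}{2i+4}=1-O(1/i).$$

Since $r^5\psi(r)$ is increasing, the ratio

$$Q_n=\frac{\sum_{r=m}^n\psi(r)/\psi(m)}{\sum_{r=m}^n(m/r)^5}$$

is nondecreasing in $n$. As $n\to\infty$, its denominator tends to a limit of at least $m/4$. Its numerator is at most

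$$1+m\int_1^\infty\frac{\log m}{s^3\log(ms)}\,ds\le1+\frac m2\Big(1-\frac{e^{-2}}{1+\log m}\Big),$$

as one sees by splitting the integral at $s=e$. Therefore

$$Q_n\le2\Big(1-\frac{e^{-2}}{1+\log m}+\frac2m\Big).$$

Because $1/i=o(1/\log m)$, we can choose $J$ so large that this bound is at most $2\eta_i$ for all $i\ge J$. Then (5.4) implies

$$\lambda_i\big(x_{n+1}^{(i)}-p_i\big)\ge\frac\tau2\sum_{r=(i+1)^2}^n\psi(r)\qquad\big(n\ge(i+1)^2\big). \tag{5.5}$$

Letting $n\to\infty$ in (5.4), we also obtain

$$\lim_n\big(x_n^{(i)}\big)^2\ge\frac{\eta_i^2m^2\psi(m)^2}{16\lambda_i^2}=\frac{\eta_i^2(2i+4)}{16\,m\log m}.$$

The right side has order $1/(i\log i)$, so its sum over $i$ diverges. By monotone convergence, $\|x_n\|\to\infty$.

*Step 3: the convex functions.* Put

$$\phi_j=\sum_{l\ge j}\lambda_lp_l,\qquad\ell_j(x)=\phi_j-\lambda_jx^{(j)},\qquad g_N=\max\{0,\ell_J,\dots,\ell_{J+N}\}.$$

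Each $g_N$ is continuous and convex, and attains its minimum value $0$.

Let $n\in B_j$, and let $u,v$ be as in (5.2). Then $\ell_j(v)\ge\phi_{j+1}>0$, while $\ell_i(v)=\phi_i\le\phi_{j+1}$ for $i>j$. For $i<j$, apply (5.3) to the blocks $B_{i+1},\dots,B_j$ and then use (5.5):

$$\ell_j(v)\ge\phi_{i+1}-\frac\tau2\sum_{r=(i+1)^2}^n\psi(r)\ge\phi_{i+1}-\lambda_i\big(x_{n+1}^{(i)}-p_i\big)=\ell_i(v).$$

So for $N\ge n$, the function $\ell_j$ attains the maximum that defines $g_N(v)$. Consequently $u-v=-\lambda_je_j\in\partial g_N(v)$, that is, $v=\operatorname{prox}_{g_N}u$.

*Step 4: the operator.* The set of all these pairs $(v,u-v)$ is monotone, since any two of them lie in the graph of one $\partial g_N$. It remains monotone when $(p,0)$ is added, because (5.2) gives

$$\langle v-p,u-v\rangle=\lambda_j\big(p_j-v^{(j)}\big)\ge0.$$

By Lemma 2.4, there is a firmly nonexpansive $T$ with $Tp=p$ and $Tu=v$ for all these pairs. This operator generates the trajectory of Step 1, and (i) and (ii) follow. ∎

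**Remark 5.4.** Consider any test that sees only the points and operator values computed so far, and that never intervenes on a solvable problem (1.2) with constant step size at most $1/L$. With the inertia of Theorem 5.3, part (ii) shows that the test never intervenes on $T$ either, so the iterates diverge. This applies to the original FISTA inertia and to the choice $\theta_n=n/(n+1)$.

In contrast, Theorems 3.1 and 4.2(ii) provide such a test, together with weak convergence, for every $a_1>4$. Hence, in $\ell^2$ and for constant $\alpha,\beta\in[0,1]$ and $\gamma\in(0,1)$, the inertia $\theta_1=0$, $\theta_n=(n-2)/(n-1+a)$ for $n\ge2$, with $a>0$, admits a safeguard of this kind **if and only if $a>4$**.
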